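\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Han}{\mathbb{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vc}{v_{corr}}
\newcommand{\vh}{v_{h}}
\newcommand{\vt}{v_{team}}
\newcommand{\wc}{v^{talk}_{corr}}
\newcommand{\wh}{v^{talk}_{h}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{counterexample}{Counterexample}[section]

\title{Talking to No-Regret Players in Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

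\begin{document}
\maketitle

\begin{abstract}
A human who faces several learning algorithms cannot count on them to settle on the equilibrium he prefers. D'Andrea showed that against learners with no internal regret such an optimizer can secure the pessimistic correlated Stackelberg value. Can he do better, and by how much? If he is silent, or speaks only in public, he cannot. We let him send each learner a private, payoff-irrelevant message in every round, and we measure regret over maps from messages to actions.

We solve this problem for finite games in which the learners play a weighted potential game, assuming that the optimizer can induce each of their actions at some cost, for instance by making it dominant. The distributions of play that he can force, to any accuracy, against all no-internal-regret learners are exactly those at which no simultaneous relabelling of the learners' actions raises the expected potential. His optimal guarantee is therefore the value of a linear program, and he can approach it with stationary strategies that never observe the learners. A counterexample shows that the formula fails for learners who only have no external regret. As a corollary, we characterize approximate full implementation by information design in the same class of games, with any number of actions and without supermodularity.
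\end{abstract}

\section{Introduction}

An optimizer plays a finite game again and again with several learners. He knows the payoffs, but all he knows about the learners' algorithms is that they have no regret. What can he make sure of? With a single learner who has no weakly dominated action, Deng, Schneider and Sivan \cite{DSS} showed that he obtains the optimistic Stackelberg value. D'Andrea \cite{DA} showed that this breaks down with two learners. Once the optimizer has fixed a mixed action, the learners still play a game among themselves, and they may settle on a correlated equilibrium that is bad for him. What survives is the pessimistic correlated Stackelberg value $\vc$. This paper asks how much of the loss the optimizer can win back.

In D'Andrea's model he can win back none of it (Proposition~\ref{prop:converse}), so he needs another instrument. The cheapest one is talk. Learning algorithms commonly take a context as input, such as a recommendation or a score, and the optimizer often supplies it. We therefore let him send messages that affect nobody's payoff. A learner now chooses a \emph{plan}, which is a map from messages to actions, and has no internal regret over plans. Messages are useless if there is one learner, or if all learners hear the same message (Corollary~\ref{cor:static}). Private messages to several learners do help.

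Our main result, Theorem~\ref{thm:main}, says exactly how much they help under two assumptions. The first is that the learners play a weighted potential game, as in congestion games, common-interest games and the coordination games of \cite{DA}. The second is that the optimizer has some way, however expensive, to induce each action. For example, it is enough that each action is strictly dominant against one of his mixed actions. Call a distribution of play \emph{team-obedient} if the learners cannot raise the expected potential by all relabelling their own actions at the same time. We prove that the optimizer can force precisely the team-obedient distributions. His optimal guarantee is thus the maximum of his payoff over an explicit polytope. This number can lie strictly between the pessimistic and optimistic Stackelberg values, and it can exceed both.

The strategy is simple. Each learner receives a recommended action and an integer \emph{level}, which is a noisy observation of a common random number. Rare interventions make obedience necessary at level zero. Now consider the deviation ``do what I would have done one level lower''. The gains from this deviation, summed over the learners, control the gap between the potential of obedient play and the potential of actual play. This holds for every profile of plans, so it survives any correlation among the learners.

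Under the dominance condition above, the number of messages and the error bounds are polynomial (Theorem~\ref{thm:rate}). The same construction solves the information design problem with adversarial equilibrium selection in our class of games (Corollary~\ref{cor:design}). Finally, the type of regret matters: against learners who only have no external regret, the optimizer may be strictly worse off (Counterexample~\ref{ce:hannan}).

\paragraph{Other related work}
Collina, Fullerton, Liu and Weinberg \cite{CFLW} take the learners' side and design algorithms against which the optimizer gains nothing over static play. Lin and Chen \cite{LC} study a principal who sends signals to one contextual learner. Zhang et al.\ \cite{Zh} steer several no-regret learners to a chosen equilibrium. Their mediator designs payments that depend on the whole profile and insure each learner against the deviations of the others. Our optimizer has only the actions of the given game.

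The closest results come from information design. If the designer chooses the equilibrium, he can obtain any Bayes correlated equilibrium \cite{BM}. Adversarial selection is formulated in general in \cite{MPT}. Morris, Oyama and Takahashi \cite{MOT} solve it for supermodular games with two actions per player. When such a game has a potential, their answer is a condition called coalitional obedience, and team obedience extends that condition. Nonatomic games with a concave potential are treated in \cite{KST}. We know of no earlier solution for finite potential games without supermodularity or concavity.

Several of our ideas have a history. The upper bound maximizes the expected potential, as in the robustness theorems of Ui \cite{Ui} and Morris and Ui \cite{MU}. Noisy levels come from the electronic mail game \cite{Ru} and from global games \cite{CvD}, which are known to select potential maximizers under strategic complementarities \cite{FMP}. Those arguments use iterated dominance. Our substitute for it is related to the Hamiltonian argument of Hofbauer and Sorger \cite{HS} for perfect foresight dynamics, to the shift argument for spatially coupled codes \cite{YJNP}, and to the use of local downward constraints by Brooks and Du \cite{BD}.

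\section{Model}

\subsection{Games and Equilibria}

A game $G$ has $n=k+1$ players. Players $1,\dots,k$ are the learners, with finite action sets $A_i$, and $A=\prod_{i\le k}A_i$. Player $n$ is the optimizer, with finite action set $B$. The payoff of player $j$ is $u_j:A\times B\to\R$. Functions are extended linearly to distributions, and $\|\cdot\|$ denotes total variation distance.

For $y\in\Delta(B)$, let $G_y$ be the game among the learners with payoffs $u_i(\cdot,y)$. A distribution $\nu\in\Delta(A)$ is a correlated equilibrium of $G_y$ if
\[
\E_{a\sim\nu}\big[u_i(\phi(a_i),a_{-i},y)-u_i(a,y)\big]\le0
\]
for every learner $i$ and every map $\phi:A_i\to A_i$. We write $CED(G_y)$ for the set of these distributions. The Hannan set $\Han(G_y)$ is defined by the same inequalities for constant maps only.

\begin{definition}[\cite{DA}]
The pessimistic correlated and Hannan Stackelberg values are\footnote{We write suprema because a maximum need not exist.}
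\[
\vc=\sup_{y\in\Delta(B)}\ \min_{\nu\in CED(G_y)}u_n(\nu,y),\qquad
\vh=\sup_{y\in\Delta(B)}\ \min_{\nu\in \Han(G_y)}u_n(\nu,y).
\]
The optimistic Stackelberg value is the maximum of $u_n(x,y)$ over all $y$ and all Nash equilibria $x$ of $G_y$.
\end{definition}

\begin{definition}[\cite{MS}]
The learners play a \emph{weighted potential game} if there are a function $\Phi:A\times B\to\R$ and weights $c_i>0$ such that, for every learner $i$ and all $a,a_i',b$,
\[
u_i(a_i',a_{-i},b)-u_i(a,b)=c_i\big(\Phi(a_i',a_{-i},b)-\Phi(a,b)\big).
\]
\end{definition}

Nothing is assumed about $u_n$. Rescaling a learner's payoff changes neither the equilibria nor the no-regret strategies. So, outside numerical examples, we take $c_i=1$ and $0\le\Phi\le1$.

\subsection{No-Regret}

The game is repeated, and the actions $(a^t,b^t)$ become public after round $t$. A strategy maps histories to mixed actions, and the players randomize independently. Let $Z_M\in\Delta(A\times B)$ be the empirical distribution of the first $M$ rounds.

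\begin{definition}
A strategy of learner $i$ has \emph{no internal regret} if, against all strategies of the others and for every map $\phi:A_i\to A_i$,
\[
\limsup_{M\to\infty}\frac1M\sum_{t=1}^M\big(u_i(\phi(a_i^t),a_{-i}^t,b^t)-u_i(a^t,b^t)\big)\le0\qquad\text{a.s.}
\]
It has \emph{no external regret} if this holds for constant maps.
\end{definition}

Since $A_i$ is finite, this agrees with the usual definition through pairs of actions. Such strategies exist in every finite game \cite{HMC}.

\begin{definition}
The optimizer \emph{guarantees} $v$ against a class of learners if for every $\eps>0$ he has a strategy such that $\liminf_M u_n(Z_M)\ge v-\eps$ a.s.\ against every profile of strategies in the class. He \emph{forces} $\mu\in\Delta(A\times B)$ if the same holds with the conclusion $\limsup_M\|Z_M-\mu\|\le\eps$.
\end{definition}

One strategy has to work against the whole class, including learners designed with that strategy in mind.

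\subsection{Messages}

Let $W_1,\dots,W_k$ be finite sets of messages, with product $W$. In the \emph{message game} $G^W$, the optimizer chooses $(m,b)\in W\times B$ and learner $i$ chooses a plan $s_i:W_i\to A_i$. The actions $s(m)=(s_i(m_i))_i$ are played, and player $j$ receives $u_j(s(m),b)$. This is again a finite game, so the definitions above apply to it. In particular, a message is private during its own round, and regret refers to maps $\phi$ from plans to plans. We keep the notation $Z_M$ for the empirical distribution on $A\times B$.

When we say that the optimizer guarantees a value or forces a distribution \emph{with messages}, he may choose $W$ as a function of $\eps$. Let $\wc$ and $\wh$ be the largest values that he guarantees with messages against learners with no internal regret and no external regret, respectively.

A \emph{scheme} is a choice of $W$ together with a distribution $\pi\in\Delta(W\times B)$. The \emph{outcome} $o(\pi,s)$ of a profile of plans $s$ is the law of $(s(m),b)$ under $\pi$. The gain of learner $i$ from a map $\phi$ on his plans is
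\[
g^\pi_{i,\phi}(s)=u_i\big(o(\pi,(\phi(s_i),s_{-i}))\big)-u_i\big(o(\pi,s)\big).
\]
In a potential game, $u_i$ may be replaced by $\Phi$ in this formula. For $r\ge0$, a distribution $\nu$ over profiles of plans is an \emph{$r$-equilibrium} of $\pi$ if $\E_\nu\, g^\pi_{i,\phi}\le r$ for all $i$ and $\phi$. The $0$-equilibria are the correlated equilibria of $G^W_\pi$. We denote their set by $CED(\pi)$, and the Hannan set by $\Han(\pi)$.

\section{Preliminary Results}

The following statement is established in the proofs of \cite[Section 4]{DA}, using a strong law of large numbers.

\begin{theorem}[D'Andrea]\label{thm:DA}
In a finite game, let the optimizer play $y$ independently in every round, and let $\nu_M$ be the empirical distribution of the learners' actions. Almost surely, $\|Z_M-\nu_M\otimes y\|\to0$. If the learners have no internal regret (no external regret), then almost surely the distance from $\nu_M$ to $CED(G_y)$ (to $\Han(G_y)$) tends to $0$. In particular, the optimizer guarantees $\vc$ (respectively $\vh$).
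\end{theorem}

We first check that adaptive strategies add nothing. The proof uses a standard device: the learners follow a script and abandon it if regret appears. See \cite{BSV,Zh} for similar constructions.

\begin{proposition}\label{prop:converse}
In every finite game, the largest value that the optimizer guarantees without messages is $\vc$ against no-internal-regret learners and $\vh$ against no-external-regret learners.
\end{proposition}

\begin{proof}
We treat internal regret; the other case is identical. Fix a strategy $\sigma$ of the optimizer. For each finite history $h$, draw independently a profile $\chi(h)\in A$ from a correlated equilibrium of $G_{\sigma(h)}$ that is worst for him. Suppose that the learners play $\chi(h)$ after $h$. Under the joint law of $\chi$ and the play, each regret increment has conditional mean at most $0$ given the history. The optimizer's payoff has conditional mean at most $\vc$. By Azuma's inequality and the Borel--Cantelli lemma, there is a constant $C$ for which the following event has probability at least $1/2$: at every time $t$ all cumulative regrets are at most $C+t^{2/3}$, and $\limsup_M u_n(Z_M)\le\vc$. By Fubini's theorem this is also true for some fixed $\chi$.

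Let learner $i$ follow this $\chi$ until one of his cumulative regrets exceeds $C+t^{2/3}$, and then switch forever to a fresh no-internal-regret strategy. Against any opponents he has no internal regret, whether or not he switches. On the event above nobody switches. Hence $\limsup_Mu_n(Z_M)\le\vc$ with probability at least $1/2$.
\end{proof}

\begin{corollary}\label{cor:static}
In every finite game,
\[
\wc=\sup_\pi\min_{\nu\in CED(\pi)}u_n(o(\pi,\nu)),\qquad
\wh=\sup_\pi\min_{\nu\in \Han(\pi)}u_n(o(\pi,\nu)).
\]
If all learners must receive the same message, and in particular if $k=1$, the optimizer guarantees no more than $\vc$ against no-internal-regret learners.
\end{corollary}

\begin{proof}
The formulas follow from Proposition~\ref{prop:converse} applied to the games $G^W$. Suppose that messages are common, fix a scheme, and let $y_m$ be the law of $b$ given $m$. Independently for each $m$, draw $a^m$ from a worst correlated equilibrium of $G_{y_m}$, and put $s_i(m)=a_i^m$. Given $s_i$, the law of $a^m_{-i}$ depends only on $a^m_i$. So this defines a correlated equilibrium of the scheme, and it pays at most $\vc$. Now apply Proposition~\ref{prop:converse} to the game with common messages.
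\end{proof}

The suprema in Corollary~\ref{cor:static} range over message sets of unbounded size. We cannot simply replace messages by recommended actions, because this may create new equilibria.

\section{Main Result}

From now on the learners play a weighted potential game. A \emph{joint deviation} is a tuple $\delta=(\delta_1,\dots,\delta_k)$ of arbitrary maps $\delta_i:A_i\to A_i$. For $\mu\in\Delta(A\times B)$, let $\delta\mu$ be the law of $(\delta_1(a_1),\dots,\delta_k(a_k),b)$ under $\mu$.

\begin{definition}
A distribution $\mu\in\Delta(A\times B)$ is \emph{team-obedient} if $\Phi(\delta\mu)\le\Phi(\mu)$ for every joint deviation $\delta$. Let $\T$ be the polytope of these distributions. The \emph{team Stackelberg value} is
\[
\vt=\max_{\mu\in\T}u_n(\mu).
\]
\end{definition}

\begin{definition}
An action $a_i$ is \emph{inducible} if for every $\eta>0$ there are a scheme $\pi$ and a message $m_i$ such that $\nu\{s:s_i(m_i)=a_i\}\ge1-\eta$ for all $\nu\in CED(\pi)$.
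\end{definition}

The optimizer's payoff under this scheme plays no role. An action that is strictly dominant in some $G_y$ is inducible with a single message. Remark~\ref{rem:induce} gives a weaker sufficient condition.

\begin{theorem}\label{thm:main}
Suppose that the learners play a weighted potential game, and that every action of a learner that has positive probability under some element of $\T$ is inducible. With messages, the optimizer forces $\mu$ against no-internal-regret learners if and only if $\mu\in\T$. Moreover,
\[
\wc=\vt.
\]
For each accuracy $\eps$, it suffices for him to play one scheme independently in every round.
\end{theorem}

For $k=1$, the number $\vt$ is the optimistic Stackelberg value, and inducibility follows from the assumption of \cite{DSS} that no action is weakly dominated by a mixture of the others. Some assumption of this kind is needed. In \cite[Counterexample 3.1]{DA} the optimizer has one action and $\vt=1$, but the learners can ignore all messages and hold him to $0$.

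\begin{example}
Two learners decide whether to invest, $a_i\in\{0,1\}$. The optimizer chooses a subsidy or tax $b\in\{-3,0,3\}$. Let
\[
u_i=a_i(3a_{3-i}-1+b),\qquad \Phi=3a_1a_2+(b-1)(a_1+a_2),\qquad u_3=\ind_{a=(0,0)}-|b|.
\]
Each action is strictly dominant for some $b$. The optimistic Stackelberg value is $1$. The profile $(1,1)$ is an equilibrium of $G_y$ unless the mean of $b$ is below $-2$, so $\vc=0$.

We claim that $\vt=1/2$. The distribution with $a=(0,0)$, and with $b=-3$ or $b=0$ with probabilities $1/6$ and $5/6$, is team-obedient and pays $1/2$. Conversely, for all $(a,b)$,
\[
u_3(a,b)+\tfrac12\big(\Phi(a,b)-\Phi((1,1),b)\big)\le\tfrac12,
\]
and the second term has nonnegative mean on $\T$. So private talk wins back exactly half of the loss. If instead $u_3=\ind_{a=(1,1)}-|b|$, then $\vc=0$ and $\vt=1$.
\end{example}

\begin{example}
Let $a_1,a_2,b\in\{-1,1\}$, $u_i=a_ib$ and $u_3=b(a_1-a_2)$. All the Stackelberg values of Section 2 equal $0$. The distribution with $b$ uniform, $a_1=b$ and $a_2=1$ is team-obedient and pays $1$. So $\vt$ can exceed the optimistic value.
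\end{example}

We prove Theorem~\ref{thm:main} with four lemmas. The first gives the upper bound.

\begin{lemma}\label{lem:max}
Let $\pi$ be a scheme and let $s$ maximize $\Phi(o(\pi,s))$. Then the point mass at $s$ belongs to $CED(\pi)$, and $o(\pi,s)\in\T$.
\end{lemma}

\begin{proof}
No change of one plan raises the potential, so all gains are nonpositive. For a joint deviation $\delta$, the profile $\delta\circ s=(\delta_i\circ s_i)_i$ has outcome $\delta\,o(\pi,s)$, whose potential cannot be larger.
\end{proof}

The second lemma provides messages that are obeyed. We call them \emph{anchors}.

\begin{lemma}\label{lem:anchor}
Let $R_i\subseteq A_i$ be sets of inducible actions, not all empty, and let $\eta>0$. There are a scheme $\pi^0$ with message sets $W_i^0$, distinct messages $[a_i]\in W_i^0$ for $a_i\in R_i$, and a constant $\Lambda$ with the following property. Call $s$ \emph{anchored} if $s_i([a_i])=a_i$ for all $i$ and all $a_i\in R_i$. Then every $r$-equilibrium $\nu$ of $\pi^0$ satisfies
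\[
\nu\{s\text{ is not anchored}\}\le\eta+\Lambda r.
\]
\end{lemma}

\begin{proof}
For each pair $(i,a_i)$ with $a_i\in R_i$, take a scheme and a message that induce $a_i$ with error at most $\eta/\sum_j|R_j|$. Rename messages so that these schemes share none, and let $\pi^0$ be their uniform mixture. A learner can deviate in one component and leave the others unchanged. So the restriction of any $\nu\in CED(\pi^0)$ to a component is a correlated equilibrium of that component. A union bound proves the claim for $r=0$.

This bounds the value of a linear program in $\nu$ by $\eta$. By duality, there are numbers $\lambda_{i,\phi}\ge0$ such that, for every $s$,
\[
\ind_{s\text{ is not anchored}}\le\eta+\sum_{i,\phi}\lambda_{i,\phi}\,g^{\pi^0}_{i,\phi}(s).
\]
Take $\Lambda=\sum_{i,\phi}\lambda_{i,\phi}$.
\end{proof}

\begin{remark}\label{rem:induce}
Inducibility spreads along best replies. Suppose that $a_i$ is the unique best reply, with margin $c>0$, to a distribution of $(a_{-i},b)$ that uses only inducible actions. Then $a_i$ is inducible. To see this, take $\pi^0$ from Lemma~\ref{lem:anchor} and add a component of small probability $\theta$. In it, $(a_{-i},b)$ has the given distribution, each $j\ne i$ receives $[a_j]$, and $i$ receives a new message. A correlated equilibrium of the new scheme restricts to a $\theta/(1-\theta)$-equilibrium of $\pi^0$. For small $\theta$ it is therefore anchored with probability at least $1-2\eta$. The deviation to $a_i$ at the new message shows that another action is played there with probability at most $2\eta(1+c)/c$.
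\end{remark}

For the rest of the proof we assume the hypotheses of Theorem~\ref{thm:main}, and $R_i$ is the set of actions of learner $i$ that have positive probability under some element of $\T$. Call a joint deviation \emph{trivial} if each $\delta_i$ is the identity on $R_i$. The third lemma breaks ties, so that no genericity assumption is needed.

\begin{lemma}\label{lem:strict}
There are $\mu^0\in\T$ and $\kappa>0$ such that $\Phi(\mu^0)-\Phi(\delta\mu^0)\ge\kappa$ for every nontrivial $\delta$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:anchor} with $\eta=1/2$. By Lemma~\ref{lem:max}, every maximizer of $\Phi(o(\pi^0,\cdot))$ is anchored. Let $s$ be a maximizer and let $\mu^0=o(\pi^0,s)\in\T$. If $\Phi(\delta\mu^0)=\Phi(\mu^0)$, then $\delta\circ s$ is also a maximizer, so it is anchored. Thus $\delta_i(a_i)=\delta_i(s_i([a_i]))=a_i$ for all $a_i\in R_i$, and $\delta$ is trivial. There are finitely many joint deviations, which gives $\kappa$.
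\end{proof}

The fourth lemma is the central one. Fix positive integers $L$ and $d$. Draw $\tau\in\{1,\dots,L\}$ with probabilities
\[
p(\tau)=\frac{2(L+1-\tau)}{L(L+1)},
\]
and draw $\xi_1,\dots,\xi_k$ uniformly from $\{0,\dots,d-1\}$, all independently. The \emph{level} of learner $i$ is
\[
\ell_i=(\tau-\xi_i)_+\in\{0,\dots,L\}.
\]
Since $\ell_i=0$ implies $\tau<d$, we have
\begin{equation}\label{eq:zero}
\Prob(\ell_i=0)\le 2d/L.
\end{equation}
Let $e_1,\dots,e_k$ be the unit vectors and let $e$ be their sum. Positive parts of vectors are taken coordinatewise.

\begin{lemma}\label{lem:ladder}
Every function $f:\{0,\dots,L\}^k\to[0,1]$ satisfies
\[
\E f(\ell)\ \le\ 2f(0)+\frac{k^2L}{d^2}+L\sum_{i=1}^k\E\big[f(\ell)-f((\ell-e_i)_+)\big].
\]
\end{lemma}

\begin{proof}
Extend $f$ to all integer vectors $z\le Le$ by $f(z)=f(z_+)$. Put
\[
h(z)=\E f(z-\xi),\qquad D_ih(z)=h(z)-h(z-e_i),\qquad H(\tau)=h(\tau e).
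\]
Then $\E f(\ell)=\E H(\tau)$ and $H(0)=f(0)$. Since $(z_+-e_i)_+=(z-e_i)_+$, the $i$-th expectation in the sum equals $\E D_ih(\tau e)$.

For $i\ne j$, the averages over $\xi_i$ and $\xi_j$ telescope:
\[
D_iD_jh(z)=\frac1{d^2}\,\E\big[f(x)-f(x-de_i)-f(x-de_j)+f(x-de_i-de_j)\big],
\]
where $x=z-\sum_{l\ne i,j}\xi_le_l$. Hence $|D_iD_jh|\le2/d^2$. Lowering the coordinates one at a time, we get
\begin{equation}\label{eq:joint}
H(\tau)-H(\tau-1)=\sum_{i=1}^kD_ih\Big(\tau e-\sum_{j<i}e_j\Big)\le\sum_{i=1}^kD_ih(\tau e)+\frac{k(k-1)}{d^2}.
\end{equation}
Set $p(L+1)=0$. For $1\le\tau\le L$ we have $p(\tau)-p(\tau+1)=p(1)/L\ge p(\tau)/L$. Also $p(1)\le2/L$ and $H\ge0$. Summation by parts gives
\[
\E\big[H(\tau)-H(\tau-1)\big]=\sum_{\tau=1}^L\big(p(\tau)-p(\tau+1)\big)H(\tau)-p(1)H(0)\ \ge\ \frac{\E f(\ell)-2f(0)}{L}.
\]
Take expectations in \eqref{eq:joint} and multiply by $L$.
\end{proof}

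We now describe the optimizer's scheme. Fix $\mu^0$ and $\kappa$ from Lemma~\ref{lem:strict}. Let $\mu\in\T$, $0<\eps\le1/2$ and $\eta>0$. Take $\pi^0$ and $\Lambda$ from Lemma~\ref{lem:anchor} for this $\eta$, and put
\[
\bar\mu=(1-\eps)\mu+\eps\mu^0\in\T.
\]
The messages of learner $i$ are those of $W_i^0$, together with new messages $(a_i,z)$ for $a_i\in R_i$ and $1\le z\le L$. We write $(a_i,0)$ for the anchor $[a_i]$. Let $\pi^1$ be the scheme that draws $(a,b)$ from $\bar\mu$, draws the levels $\ell$ independently of $(a,b)$, plays $b$, and sends $(a_i,\ell_i)$ to learner $i$. The optimizer uses
\[
\pi=\eps\pi^0+(1-\eps)\pi^1.
\]

\begin{proposition}\label{prop:scheme}
Every $r$-equilibrium $\nu$ of $\pi$ satisfies
\begin{equation}\label{eq:bound}
\|o(\pi,\nu)-\mu\|\le2\eps+\frac1{\eps\kappa}\left(2\eta+\frac{2\Lambda}{\eps}\Big(r+\frac{2d}L\Big)+\frac{k^2L}{d^2}+2kLr\right).
\end{equation}
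\end{proposition}

\begin{proof}
\emph{Step 1: the anchors are obeyed.} Let $\phi$ be a map on the plans of learner $i$ in $\pi^0$. Extend it by applying it to the restriction of $s_i$ to $W_i^0$ and leaving the rest of $s_i$ unchanged. Under $\pi^1$ this changes his action only when $\ell_i=0$. By \eqref{eq:zero},
\[
g^\pi_{i,\phi}\ge\eps\, g^{\pi^0}_{i,\phi}-2d/L.
\]
So the restriction of $\nu$ is an $(r+2d/L)/\eps$-equilibrium of $\pi^0$, and Lemma~\ref{lem:anchor} gives
\begin{equation}\label{eq:anch}
\nu\{s\text{ is not anchored}\}\le\eta+\frac\Lambda\eps\Big(r+\frac{2d}L\Big).
\end{equation}

\emph{Step 2: little potential is lost.} Fix a profile of plans $s$ and a vector of levels $z$. Define a joint deviation by $\delta_i^{s,z}(a_i)=s_i(a_i,z_i)$ on $R_i$, and by the identity elsewhere. Under $\pi^1$, conditionally on $\ell=z$, the outcome of $s$ is $\delta^{s,z}\bar\mu$. Put
\[
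f_s(z)=\Phi(\bar\mu)-\Phi(\delta^{s,z}\bar\mu).
\]
Since $\bar\mu$ is team-obedient, $f_s$ takes values in $[0,1]$. If $s$ is anchored, then $f_s(0)=0$. Moreover,
\[
\Phi(o(\pi^1,s))=\Phi(\bar\mu)-\E f_s(\ell).
\]

Let $\phi_i$ be the \emph{shift}: the plan $\phi_i(s_i)$ plays $s_i(a_i,z-1)$ at each message $(a_i,z)$ with $z\ge1$, and agrees with $s_i$ on $W_i^0$. The shift changes nothing under $\pi^0$. Under $\pi^1$ it replaces $\ell_i$ by $(\ell_i-1)_+$. Therefore
\[
g^\pi_{i,\phi_i}(s)=(1-\eps)\,\E\big[f_s(\ell)-f_s((\ell-e_i)_+)\big].
\]
Apply Lemma~\ref{lem:ladder} to each $f_s$ and average over $s\sim\nu$. Since $\E_\nu\, g^\pi_{i,\phi_i}\le r$ and $1-\eps\ge1/2$,
\begin{equation}\label{eq:loss}
\E_\nu\E f_s(\ell)\le2\,\nu\{s\text{ is not anchored}\}+\frac{k^2L}{d^2}+2kLr.
\end{equation}

\emph{Step 3: the recommendations are followed.} If $\delta^{s,z}$ is trivial, then $\delta^{s,z}\bar\mu=\bar\mu$. Otherwise $f_s(z)\ge\eps\kappa$, by Lemma~\ref{lem:strict} and because $\mu\in\T$. Hence
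\[
\|o(\pi^1,\nu)-\bar\mu\|\le\frac{\E_\nu\E f_s(\ell)}{\eps\kappa}.
\]
We also have $\|o(\pi,\nu)-o(\pi^1,\nu)\|\le\eps$ and $\|\bar\mu-\mu\|\le\eps$. Together with \eqref{eq:anch} and \eqref{eq:loss}, this proves \eqref{eq:bound}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mu\in\T$ and $0<\eps\le1/2$. Take $\eta=\kappa\eps^2$, which fixes $\pi^0$ and $\Lambda$. Then take $d=N^2$ and $L=N^3$. For $r=0$, the right side of \eqref{eq:bound} tends to $4\eps$ as $N\to\infty$. So for large $N$,
\begin{equation}\label{eq:unique}
\|o(\pi,\nu)-\mu\|\le5\eps\qquad\text{for all }\nu\in CED(\pi).
\end{equation}
Let the optimizer play $\pi$ independently in every round. By Theorem~\ref{thm:DA}, applied to $G^W$, we have $\limsup_M\|Z_M-\mu\|\le5\eps$ a.s.\ against all no-internal-regret learners. Thus he forces every $\mu\in\T$, and $\wc\ge\vt$.

Lemma~\ref{lem:max} and Corollary~\ref{cor:static} give $\wc\le\vt$, whatever $u_n$ is. If $\mu\notin\T$, then by separation there is a function $u$ with $u(\mu)>\max_{\T}u$. An optimizer who forced $\mu$ would guarantee $u(\mu)$ in the game with $u_n=u$. This contradicts the upper bound.
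\end{proof}

When every action can be made dominant, the construction is quantitative and uses only two deviations per learner. Let $Q=\sum_i|A_i|$.

\begin{theorem}\label{thm:rate}
Suppose that the learners play a potential game with $c_i=1$, and that $\Phi$ and $u_n$ take values in $[0,1]$. Suppose that for some $\gamma\in(0,1]$ every action $a_i$ of every learner is strictly dominant, with margin at least $\gamma$, against some $y^{i,a_i}\in\Delta(B)$. For every integer $N\ge2$ there are a scheme with at most $2QN^8$ messages per learner, and two maps on the plans of each learner, with the following property. Let the optimizer play this scheme independently for $M$ rounds, and let $r\ge0$. If the expected cumulative regret of each learner for each of his two maps is at most $rM$, then
\[
\E\,u_n(Z_M)\ \ge\ \vt-\frac{7Q^3}{\gamma^2}\Big(\frac1N+N^9r\Big).
\]
\end{theorem}

\begin{proof}
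Let $\pi^0$ draw a pair $(i,a_i)$ uniformly, announce it to all learners, and play $y^{i,a_i}$. For learner $i$, this announcement is the anchor $[a_i]$. Consider the map that makes a plan obey all its anchors and changes nothing else. Under $\pi^0$, its gain is $0$ if the plan already obeys them, and at least $\gamma/Q$ otherwise. So the conclusion of Lemma~\ref{lem:anchor} holds with $\eta=0$ and $\Lambda=kQ/\gamma$, using only this map.

Let $\mu^0$ be the outcome of a potential maximizer of $\pi^0$. In component $(i,a_i)$ it plays a maximizer of $\Phi(\cdot,y^{i,a_i})$, whose $i$-th coordinate is $a_i$. In particular $R_i=A_i$. A joint deviation gains in no component, and it loses at least $\gamma$ in component $(i,a_i)$ if $\delta_i(a_i)\neq a_i$. So we may take $\kappa=\gamma/Q$.

Build $\pi$ from a maximizer $\mu$ of $u_n$ on $\T$, with $\eps=1/N$, $d=N^5$ and $L=N^8$. Let $\nu$ be the expected empirical distribution of the profiles of plans. Each draw from $\pi$ is independent of the plans of that round. Hence $\E Z_M=o(\pi,\nu)$, and the expected average regret for a map $\phi$ is $\E_\nu\, g^\pi_{i,\phi}$. The proof of Proposition~\ref{prop:scheme} now uses only the map above and the shift. Since $k\le Q$ and $\gamma\le1$, the right side of \eqref{eq:bound} is at most $Q^3\gamma^{-2}(7/N+4N^9r)$.
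\end{proof}

\begin{remark}
Both maps act linearly on the mixed plans $\Delta(A_i)^{W_i}$. So Theorem~\ref{thm:rate} covers learners with no linear swap regret \cite{MMSS}, for which polynomial-time algorithms exist \cite{FP}. The guarantee is also stable. If the learners' payoffs are changed by at most $\theta$, in a way that may destroy the potential, every correlated equilibrium of the new message game is a $2\theta$-equilibrium of the old one. Taking $N$ of order $\theta^{-1/10}$, the optimizer still guarantees $\vt-O(\theta^{1/10})$.
\end{remark}

The construction also answers a static question. Read $b$ as a state of nature with prior $q$. An information structure is then a scheme whose marginal on $B$ is $q$.

\begin{corollary}\label{cor:design}
Assume the hypotheses of Theorem~\ref{thm:main}. Let $q\in\Delta(B)$ have full support, and let $\mu\in\Delta(A\times B)$ have marginal $q$. The following are equivalent.
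\begin{enumerate}
\item[(a)] $\mu$ is team-obedient.
\item[(b)] For every $\eps>0$ there is a finite information structure all of whose correlated equilibria, over plans, have outcomes within $\eps$ of $\mu$.
\item[(c)] The same holds for Bayes--Nash equilibria.
\end{enumerate}
Under either solution concept, the supremum payoff of a designer who expects the worst equilibrium is the maximum of $u_n$ over the elements of $\T$ with marginal $q$.
\end{corollary}

\begin{proof}
Assume (a). By \eqref{eq:unique}, there is a scheme $\pi$ all of whose correlated equilibria have outcomes within $\eps$ of $\mu$. Its marginal $q'$ on $B$ is then within $\eps$ of $q$. So $\theta q'\le q$ for $\theta=(1+\eps/\min_bq(b))^{-1}$. Use $\pi$ with probability $\theta$, and on the remaining mass $q-\theta q'$ send all players a new message. This scheme has marginal $q$. Its correlated equilibria restrict to correlated equilibria of $\pi$, so their outcomes are within $\eps+1-\theta$ of $\mu$. Since $\eps$ is arbitrary, (b) follows.

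Bayes--Nash equilibria are correlated equilibria, so (b) implies (c). Lemma~\ref{lem:max} and the closedness of $\T$ show that (c) implies (a). The last statement follows from the equivalence and Lemma~\ref{lem:max}.
\end{proof}

In \cite{DA}, internal and external regret are handled by the same argument. Here the shift is not a constant map, and the result itself changes.

\begin{counterexample}\label{ce:hannan}
There is a potential game with two learners, in which every action can be made strictly dominant, such that $\wh<\wc$.

Let $A_1=A_2=\{0,1,2\}$ and $B=\{\emptyset,0,1,2\}$. Define two symmetric matrices, with rows and columns indexed by $0,1,2$:
\[
F=\begin{pmatrix}1&0&-3\\0&0&0\\-3&0&0\end{pmatrix},\qquad
\Psi=\begin{pmatrix}-1&-2&-6\\-2&-3&-3\\-6&-3&0\end{pmatrix}.
\]
The payoffs are
\[
u_i=F(a)+5\cdot\ind_{a_i=b},\qquad u_3=\ind_{a=(0,0)}-141\cdot\ind_{b\ne\emptyset}.
\]
A potential is $\Phi=F(a)+5(\ind_{a_1=b}+\ind_{a_2=b})$, and $b=j$ makes action $j$ strictly dominant. The point mass at $((0,0),\emptyset)$ is team-obedient, so $\wc=\vt=1$. We show that $\wh\le16/17$.

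For $j=1,2$, let $\Gamma_j=F(j,\cdot)-F(0,\cdot)$. Thus $\Gamma_1=(-1,0,3)$ and $\Gamma_2=(-4,0,3)$. By inspection,
\begin{equation}\label{eq:psi}
\Gamma_j\ge\Psi(j,\cdot)-\Psi(j-1,\cdot),\qquad\text{and $\Gamma_j$ is smallest at $0$.}
\end{equation}
The payoff advantage of action $j$ over action $0$ always lies between $\Gamma_j-5\cdot\ind_{b\ne\emptyset}$ and $8$.

Fix a scheme $\pi$, and let $\beta=\pi(b\ne\emptyset)$. Let $s^*$ maximize the expected potential. Always playing $(0,0)$ gives potential at least $1$, while $\Phi\le\ind_{a=(0,0)}+10\cdot\ind_{b\ne\emptyset}$. So under $s^*$ the event $E=\{a\ne(0,0)\text{ or }b\ne\emptyset\}$ has probability at most $11\beta$. Call a message \emph{safe} if it has positive probability and the conditional probability of $E$ given it is at most $1/18$. By Markov's inequality, each learner receives an unsafe message with probability at most $198\beta$. At a safe message $s^*$ plays $0$, and the conditional gain from switching to $1$ or $2$ is at most $-17/18+8/18=-1/2$.

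Among the profiles that play $0$ at all unsafe messages, let $s'$ maximize the expectation of
\[
\Psi(a)-5(a_1+a_2)\ind_{b\ne\emptyset}.
\]
Playing $2$ at all safe messages gives at least $-6\cdot396\beta-20\beta=-2396\beta$. The displayed function is at most $-\ind_{a\ne(2,2)}$. So $s'$ plays $(2,2)$ with probability at least $1-2396\beta$. If $s'_i(m_i)=j\ge1$, then $m_i$ is safe, and comparison with $j-1$ gives, by \eqref{eq:psi},
\begin{equation}\label{eq:safe}
\E\big[\Gamma_j(s'_{3-i}(m_{3-i}))-5\cdot\ind_{b\ne\emptyset}\ \big|\ m_i\big]\ge0.
\end{equation}

Finally, let $s''$ maximize the expected potential among the profiles that agree with $s'$ at safe messages. Under $s''$, no learner gains by switching at an unsafe message. The profiles $s'$ and $s''$ differ only where $s'$ plays $0$. Since $\Gamma_j$ is smallest at $0$, inequality \eqref{eq:safe} remains true for $s''$. So under $s''$, at a safe message, switching to $0$ gains at most $0$, and switching to $1$ or $2$ gains at most $8$.

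Let $\nu$ put probability $16/17$ on $s^*$ and $1/17$ on $s''$. At every message and for every fixed action, the expected gain from switching is at most $0$. Hence $\nu\in\Han(\pi)$. The profile $s''$ plays $(2,2)$ whenever $s'$ does, so
\[
u_3(o(\pi,\nu))\le\frac{16}{17}+\frac{2396}{17}\beta-141\beta\le\frac{16}{17}.
\]
Corollary~\ref{cor:static} now gives $\wh\le16/17$.
\end{counterexample}

We leave open an explicit formula for $\wh$, and one for $\wc$ in games without a potential or without inducible actions.

\begin{thebibliography}{99}

\bibitem{DSS} Y. Deng, J. Schneider and B. Sivan. Strategizing against no-regret learners. \emph{NeurIPS}, 2019.

\bibitem{DA} M. D'Andrea. Playing against no-regret players. arXiv:2202.09364, 2022.

\bibitem{CFLW} N. Collina, E. J. Fullerton, J. Liu and S. M. Weinberg. Non-manipulability and approachability beyond two-player games. arXiv:2611.33562, 2026.

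\bibitem{LC} T. Lin and Y. Chen. Generalized principal-agent problem with a learning agent. \emph{ICLR}, 2025.

\bibitem{Zh} B. H. Zhang, G. Farina, I. Anagnostides, F. Cacciamani, S. McAleer, A. Haupt, A. Celli, N. Gatti, V. Conitzer and T. Sandholm. Steering no-regret learners to a desired equilibrium. arXiv:2306.05221, 2023.

\bibitem{BM} D. Bergemann and S. Morris. Bayes correlated equilibrium and the comparison of information structures in games. \emph{Theoretical Economics} 11, 2016.

\bibitem{MPT} L. Mathevet, J. Perego and I. Taneva. On information design in games. \emph{Journal of Political Economy} 128, 2020.

\bibitem{MOT} S. Morris, D. Oyama and S. Takahashi. Implementation via information design in binary-action supermodular games. \emph{Econometrica} 92:775--813, 2024.

\bibitem{KST} F. Koessler, M. Scarsini and T. Tomala. Information design and full implementation in nonatomic games. arXiv:2502.05920, 2025.

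\bibitem{Ui} T. Ui. Robust equilibria of potential games. \emph{Econometrica} 69, 2001.

\bibitem{MU} S. Morris and T. Ui. Incomplete information robustness. arXiv:2502.19075, 2025.

\bibitem{Ru} A. Rubinstein. The electronic mail game: strategic behavior under ``almost common knowledge''. \emph{American Economic Review} 79, 1989.

\bibitem{CvD} H. Carlsson and E. van Damme. Global games and equilibrium selection. \emph{Econometrica} 61, 1993.

\bibitem{FMP} D. Frankel, S. Morris and A. Pauzner. Equilibrium selection in global games with strategic complementarities. \emph{Journal of Economic Theory} 108, 2003.

\bibitem{HS} J. Hofbauer and G. Sorger. Perfect foresight and equilibrium selection in symmetric potential games. \emph{Journal of Economic Theory} 85, 1999.

\bibitem{YJNP} A. Yedla, Y.-Y. Jian, P. S. Nguyen and H. D. Pfister. A simple proof of Maxwell saturation for coupled scalar recursions. \emph{IEEE Transactions on Information Theory} 60, 2014.

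\bibitem{BD} B. Brooks and S. Du. Optimal auction design with common values: an informationally robust approach. \emph{Econometrica} 89, 2021.

\bibitem{MS} D. Monderer and L. S. Shapley. Potential games. \emph{Games and Economic Behavior} 14, 1996.

\bibitem{HMC} S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. \emph{Econometrica} 68:1127--1150, 2000.

\bibitem{BSV} W. Brown, J. Schneider and K. Vodrahalli. Is learning in games good for the learners? \emph{NeurIPS}, 2023.

\bibitem{MMSS} Y. Mansour, M. Mohri, J. Schneider and B. Sivan. Strategizing against learners in Bayesian games. \emph{COLT}, 2022.

\bibitem{FP} G. Farina and C. Pipis. Polynomial-time linear-swap regret minimization in imperfect-information sequential games. \emph{NeurIPS}, 2023.

\end{thebibliography}

\end{document}
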